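\documentclass[12pt, a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\labelenumi}{(\alph{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\sloppy

\title{A Gaussian Bound for the Probability \\That a Monotone Submodular Function \\Exceeds Its Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a monotone submodular set function and let $R$ contain each element independently, with arbitrary probabilities. We prove that, unless $X = f(R)$ is constant, with probability at least $1/2$ adding at most one element to $R$ lifts the value above $E[X]$. In particular, in every matroid the rank of a random set has a median that is at least its expectation rounded down. This is the central case of a comparison with the normal distribution that holds at every threshold. When the marginal values are at most one, it also gives $\Pr[X > E[X]] \ge 1/2 - 1/(\pi D)$, where $D = E[|X - E[X]|]$, and a Bernstein inequality for the upper tail with scale $\sqrt{\pi/2}\, D$. In the Gaussian limit, we obtain Kwapie\'n's mean--median inequality for a class of non-concave functions.
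\end{abstract}

\section{Introduction}

Let $R$ be a random subset of $[1..n]$ that contains each $i$ independently with some probability $p_i$. Let $f$ be a monotone submodular set function, that is, the marginal values $f(S \cup \{i\}) - f(S)$ are non-negative and do not increase when $S$ grows. How likely is it that $X = f(R)$ reaches its expectation? The case $f(S) = |S|$ with equal $p_i$ is the binomial distribution. Other examples are ranks, numbers of covered items, and the objective values produced by independent randomized rounding in submodular maximization.

For the binomial distribution, Greenberg and Mohri~\cite{GM14} showed $\Pr[X \ge E[X]] > \frac14$ when $p > \frac1n$. Doerr gave an elementary proof of $\Pr[X > E[X]] \ge \frac14$ for $\ln(\frac43)/n \le p < 1$. His main step is the following estimate, which shows that the truth is close to $\frac12$ except in small cases.

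\begin{theorem}[Doerr~\cite{Doe18}]\label{tdoerr}
Let $\frac1n \le p < 1$, $k = \lfloor np \rfloor$, and $X \sim \Bin(n,p)$. Then
\[\Pr[X > E[X]] > \frac12 - \sqrt{\frac{n}{2\pi k(n-k)}}\,.\]
\end{theorem}

The term $\frac12$ comes from Neumann's theorem~\cite{Neu66} that an integral expectation of a binomial distribution is its median. That theorem is known to extend to unequal success probabilities.

\begin{theorem}[Jogdeo and Samuels~\cite{JS68}]\label{tjs}
Every sum $X$ of independent $\{0,1\}$-valued random variables satisfies $\Pr[X \ge \lfloor E[X] \rfloor] \ge \frac12$.
\end{theorem}

For sums, much has been achieved recently. Feige's $\frac1e$ conjecture~\cite{Fei06} was proven in~\cite{FHW26,NW26}, building on~\cite{VT26}, and Ling~\cite{Lin26} proved the stronger conjecture of Samuels; see also~\cite{HN26}. Sharp constant bounds for exceeding the expectation are now known for weighted Bernoulli sums~\cite{Liu26,WL26} and for hypergeometric distributions~\cite{AKKP26}. All these results concern sums or distributions with a log-concave tail. For general submodular functions, the standard tools are concentration inequalities such as the following one; see also~\cite{BH10}.

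\begin{theorem}[Chekuri, Vondr\'ak, and Zenklusen~\cite{CVZ09}; Vondr\'ak~\cite{Von10}]\label{tcvz}
Let $f$ be non-negative, monotone, and submodular with marginal values at most $1$. Let $X = f(R)$, $\mu = E[X]$, and $\delta > 0$. Then
\[\Pr[X \ge (1+\delta)\mu] \le \Big(\frac{e^\delta}{(1+\delta)^{1+\delta}}\Big)^{\mu} \quad\text{and}\quad \Pr[X \le (1-\delta)\mu] \le e^{-\delta^2\mu/2}.\]
\end{theorem}

Theorem~\ref{tcvz} only bounds the median from below by $\mu - \sqrt{2\ln(2)\mu}$. It also measures deviations in units of $\sqrt\mu$, even when $X$ fluctuates much less.

Statements without these two losses are known in Gaussian space. Kwapie\'n~\cite{Kwa94} showed that the median of a concave function of a Gaussian vector is at least its mean. Paouris and Valettas~\cite{PV18} showed that the upper tail of such a function is sub-Gaussian on the scale of its mean absolute deviation. Both proofs use Ehrhard's inequality, which is not available for random sets. Tanguy~\cite{Tan19} obtained related one-sided tail bounds for product measures under monotonicity assumptions on the function and its derivatives.

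Here we prove that the median theorem behind Theorem~\ref{tdoerr} needs no additivity. Let $X^* = \max_i f(R \cup \{i\})$ be the best value reachable by adding at most one element. For a threshold $t$, let $G_t$ be the normal random variable with $E[G_t] = E[X]$ and $E[|G_t - t|] = E[|X - t|]$. Our main result, Theorem~\ref{tmain}, is that
\begin{equation}
\Pr[X^* > t] \ge \Pr[G_t > t] \label{eqmain}
\end{equation}
for all monotone submodular $f$, all $p_1, \dots, p_n$, and all $t$. There is no error term and no assumption on the size of the marginal values. For non-constant $X$, the choice $t = E[X]$ gives
\begin{equation}
\Pr[X^* > E[X]] \ge \tfrac12. \label{eqhalf}
\end{equation}
The constant $\frac12$ is best possible. In particular, Theorem~\ref{tjs} holds for the rank function of every matroid (Corollary~\ref{cmedian}). We know of no earlier lower bound on the median with constant additive error for general submodular functions or for general matroids.

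Two further consequences hold when the marginal values are at most $1$. Write $D = E[|X - E[X]|]$ and $\sigma = \sqrt{\pi/2}\,D$. Theorems~\ref{texceed} and~\ref{ttail} show that
\[\Pr[X > E[X]] \ge \frac12 - \frac{1}{\pi D} \quad\text{and}\quad \Pr[X \ge E[X] + \sigma v + v^2] \le \frac{1.8}{v}\, e^{-v^2/2}\]
for $D > 0$ and $v \ge 2$. The first bound extends Theorem~\ref{tdoerr}, up to a factor close to $1$ in the error term, to all monotone submodular functions. The second is a discrete Paouris--Valettas inequality with the optimal constant in the exponent. Finally, Theorem~\ref{tgauss} gives Kwapie\'n's conclusion for functions that need not be concave.

The proof of~\eqref{eqmain} is a short induction on $n$. Like the arguments in~\cite{CVZ09,Tan19}, it exploits decreasing marginal values through Harris' inequality. The expected excess over a threshold, which we track, also plays a role in~\cite{HN26}. An induction driven by a Gaussian profile function is familiar from Bobkov's proof of the isoperimetric inequality~\cite{Bob97}. The standard deviation of $G_t$ is known in option pricing as the normal (Bachelier) implied volatility. The new ingredient is the inequality in Lemma~\ref{lmain}, together with the observation that one extra element is what makes its induction step work.

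\section{Preliminaries}

We write $x_+ = \max\{x,0\}$ and use ``increasing'' and ``decreasing'' in the weak sense. All sets and functions are Borel. By $N$ we denote a standard normal random variable, by $\varphi$ its density, and by $\Phi$ its distribution function.

Our arguments do not need binary inputs, so we work in the following setting. Let $\Omega = \Omega_1 \times \dots \times \Omega_n$, where each $\Omega_i \subseteq \R$ has a largest element $b_i$. A function $f : \Omega \to \R$ is \emph{monotone} if it is increasing in each coordinate. It is \emph{submodular} if for all $i$ and all $r < r'$ in $\Omega_i$, the difference
\[f(x_1, \dots, x_{i-1}, r', x_{i+1}, \dots, x_n) - f(x_1, \dots, x_{i-1}, r, x_{i+1}, \dots, x_n)\]
is decreasing in each $x_j$, $j \neq i$. Let $f^*(x)$ be the maximum of $f$ over $x$ and the points obtained from $x$ by replacing a single coordinate $x_i$ with $b_i$. If $f$ is monotone, then so is $f^*$. For $\Omega = \{0,1\}^n$, these are the notions of the introduction.

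The only probabilistic tool beyond textbook facts is the following correlation inequality. For a single variable, it is Chebyshev's association inequality.

\begin{theorem}[Harris~\cite{Har60}]\label{tharris}
Let $Y$ be a vector of independent real random variables. Let $g$ be decreasing in each coordinate with $E[|g(Y)|] < \infty$, and let $h$ be bounded and increasing in each coordinate. Then $E[g(Y)h(Y)] \le E[g(Y)]\,E[h(Y)]$.
\end{theorem}

Define $\psi(z) := E[(z+N)_+] = \varphi(z) + z\Phi(z)$. Then $\psi' = \Phi$ and $\psi(z) > z_+$. Define $\Lambda : (0,1] \to \R$ by
\[\Lambda(\Phi(z)) := \frac{z}{\psi(z)} \quad (z \in \R), \qquad \Lambda(1) := 1.\]
Thus a non-constant normal random variable $G$ satisfies
\begin{equation}
E[G] - t = \Lambda(\Pr[G > t]) \, E[(G-t)_+] \quad\text{for all } t \in \R. \label{eqnormal}
\end{equation}

\begin{lemma}\label{lprofile}
\begin{enumerate}
\item $\Lambda$ is continuous and strictly increasing on $(0,1]$.
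\item For $0 < s < 1$, the function $F_s(q) := 1/(1 - s\Lambda(q))$ is positive, bounded, increasing, and concave on $[s,1]$.
\item For $w > 0$, we have $w\psi(-w) \le \frac{w}{1+w^2}\,\varphi(w) \le \Phi(-w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q = \Phi(z)$. The derivative of $z/\psi(z)$ is $(\psi(z) - z\Phi(z))/\psi(z)^2 = \varphi(z)/\psi(z)^2$, so $\Lambda'(q) = \psi(z)^{-2} > 0$. Also, $z/\psi(z) \to 1$ for $z \to \infty$. This proves~(a).

Since $\Lambda \le 1$, the function $F_s$ is continuous with $0 < F_s \le 1/(1-s)$. For $q < 1$,
\[F_s'(q) = \frac{s\Lambda'(q)}{(1 - s\Lambda(q))^2} = \frac{s}{(\psi(z) - sz)^2} > 0.\]
The expression $\psi(z) - sz$ is positive and has derivative $\Phi(z) - s$, which is non-negative when $q \ge s$. Hence $F_s'$ is decreasing on $[s,1)$. This proves~(b).

The second inequality in~(c) follows from $0 \le E[(N-w)_+^2] = (1+w^2)\Phi(-w) - w\varphi(w)$. Inserting it into $\psi(-w) = \varphi(w) - w\Phi(-w)$ gives the first.
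\end{proof}

The next lemma defines the normal variables $G_t$ and describes how they depend on~$t$. Constants count as normal variables of variance zero.

\begin{lemma}\label{lmatch}
Let $X$ be an integrable random variable and $\mu = E[X]$. For each $t \in \R$ there is a unique $\sigma_t \ge 0$ such that $G_t := \mu + \sigma_t N$ satisfies $E[(G_t-t)_+] = E[(X-t)_+]$ or, equivalently, $E[|G_t - t|] = E[|X-t|]$. In particular, $\sigma_\mu = \sqrt{\pi/2}\,E[|X-\mu|]$.

The map $t \mapsto \sigma_t$ is continuous. It is positive exactly on the open interval $I$ of all $t$ with $\Pr[X<t] > 0$ and $\Pr[X>t] > 0$. On $I$ it is locally Lipschitz, and for almost all $t \in I$,
\begin{equation}
\varphi\Big(\frac{t-\mu}{\sigma_t}\Big)\, \frac{d\sigma_t}{dt} = \Pr[G_t > t] - \Pr[X > t]. \label{eqderiv}
\end{equation}
\end{lemma}

\begin{proof}
The two conditions are equivalent because $|x| = 2x_+ - x$. The function $H(t,\sigma) := E[(\mu + \sigma N - t)_+]$ is continuous on $\R \times [0,\infty)$. For $\sigma > 0$ it equals $\sigma\psi(\frac{\mu-t}{\sigma})$, so
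\[\partial_\sigma H = \varphi(\tfrac{\mu-t}{\sigma}) > 0 \quad\text{and}\quad \partial_t H = -\Phi(\tfrac{\mu-t}{\sigma}).\]
Hence $H(t,\cdot)$ increases strictly from $(\mu-t)_+$ to infinity. By Jensen's inequality, $\omega(t) := E[(X-t)_+] \ge (\mu-t)_+$, and this is strict exactly for $t \in I$. Since $\omega$ is continuous, we obtain existence, uniqueness, continuity, and the claim on positivity.

By the implicit function theorem, on $I$ the value $\sigma_t$ is a continuously differentiable function of $(t,\omega(t))$. The function $\omega$ is Lipschitz with $\omega'(t) = -\Pr[X>t]$ almost everywhere. Differentiating $H(t,\sigma_t) = \omega(t)$ gives~\eqref{eqderiv}.
\end{proof}

\section{Proofs of Our Results}

Unless stated otherwise, $R = (R_1, \dots, R_n)$ is a random point of $\Omega$ with independent coordinates, $f : \Omega \to \R$ is monotone and submodular, $X = f(R)$ is integrable, and $X^* = f^*(R)$. The core of this work is that the identity~\eqref{eqnormal} survives for $X$ as an inequality.

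\begin{lemma}\label{lmain}
Let $t \in \R$ and $q \in (0,1]$ with $q \ge \Pr[X^* > t]$. Then
\[E[X] - t \le \Lambda(q)\,E[(X-t)_+].\]
\end{lemma}

\begin{proof}
By subtracting $t$ from $f$, we may assume $t = 0$. We show the following claim. If $0 < \eta \le 1$ and $h : \Omega \to [\eta,1]$ is monotone with $h(x) = 1$ whenever $f^*(x) > 0$, then
\begin{equation}
E[f(R)] \le \Lambda(E[h(R)])\,E[f(R)_+]. \label{eqind}
\end{equation}
The claim implies the lemma. Indeed, if $q > \Pr[X^* > 0]$, let $h$ be $1$ where $f^* > 0$ and $\eta$ elsewhere, with $\eta$ chosen such that $E[h(R)] = q$. The case $q = 1$ is trivial, and the case $q = \Pr[X^* > 0] < 1$ follows from the continuity of $\Lambda$.

We prove~\eqref{eqind} by induction on $n$. For $n = 0$, the functions $f = f^*$ and $h$ are constants. If $f > 0$, then $h = 1$ and~\eqref{eqind} is an equality. If $f \le 0$, then its right-hand side is zero and it holds as well.

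Let $n \ge 1$ and $Y = (R_2, \dots, R_n)$. In what follows, $r$ and $r'$ range over those elements of $\Omega_1$ for which $f(r,Y)$ is integrable; $R_1$ is almost surely such an element. Put
\[\mu(r) = E[f(r,Y)], \qquad \omega(r) = E[f(r,Y)_+], \qquad q(r) = E[h(r,Y)],\]
and denote the expectations of $\mu(R_1)$, $\omega(R_1)$, $q(R_1)$ by $\bar\mu$, $\bar\omega$, $\bar q$. We have to show $\bar\mu \le \Lambda(\bar q)\,\bar\omega$. The function $f(r,\cdot)$ is monotone and submodular, and $(f(r,\cdot))^*(y) \le f^*(r,y)$. Hence the induction hypothesis applies to $f(r,\cdot)$ and $h(r,\cdot)$ and gives
\begin{equation}
\mu(r) \le \Lambda(q(r))\,\omega(r). \label{eqhyp}
\end{equation}
Let $s := \inf_r q(r) \ge \eta$. If $s = 1$, then $\bar q = 1$ and there is nothing to prove. So let $0 < s < 1$.

We first show that
\[v(r) := \omega(r) - s\mu(r)\]
is decreasing in $r$. Let $A = \{y \mid f(b_1,y) > 0\}$. For $y \in A$ and any $r$, we have $f^*(r,y) > 0$ and thus $h(r,y) = 1$. Consequently,
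\[\Pr[Y \in A] \le s.\]
This is the only place where the extra element is used. Now let $r < r'$. For all $y$,
\[f(r',y)_+ - f(r,y)_+ \le \big(f(r',y) - f(r,y)\big)\,\mathbf 1_A(y),\]
because $f$ is monotone and, in particular, both terms on the left vanish for $y \notin A$. On the right, the first factor is decreasing in $y$ by submodularity, and the second is increasing. By Theorem~\ref{tharris},
\[\omega(r') - \omega(r) \le (\mu(r') - \mu(r))\Pr[Y \in A] \le s\,(\mu(r') - \mu(r)).\]
Thus $v(r') \le v(r)$.

By~\eqref{eqhyp}, we have $v(r) \ge (1 - s\Lambda(q(r)))\,\omega(r) \ge 0$, and therefore
\[\omega(r) \le v(r)\,F_s(q(r)).\]
The function $q(r)$ is increasing with values in $[s,1]$. On this interval, $F_s$ is bounded, increasing, and concave by Lemma~\ref{lprofile}~(b). Theorem~\ref{tharris} for the single variable $R_1$, followed by Jensen's inequality, yields
\begin{align*}
\bar\omega &\le E[v(R_1)\,F_s(q(R_1))] \\
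&\le E[v(R_1)]\;E[F_s(q(R_1))] \\
&\le E[v(R_1)]\;F_s(\bar q) = \frac{\bar\omega - s\bar\mu}{1 - s\Lambda(\bar q)}\,.
\end{align*}
Multiplying by the positive denominator and cancelling gives $\bar\mu \le \Lambda(\bar q)\,\bar\omega$.
\end{proof}

\begin{theorem}\label{tmain}
Let $t \in \R$ and let $G_t$ be the normal random variable with $E[G_t] = E[X]$ and $E[|G_t - t|] = E[|X - t|]$. Then
\[\Pr[X^* > t] \ge \Pr[G_t > t].\]
In particular, $\Pr[X^* > E[X]] \ge \frac12$ unless $X$ is almost surely constant.
\end{theorem}

\begin{proof}
Let $\omega = E[(X-t)_+] = E[(G_t-t)_+]$. If $\omega = 0$, then $\Pr[G_t > t] = 0$. Otherwise, $q := \Pr[X^* > t]$ is positive, and~\eqref{eqnormal} holds for $G_t$ even if $G_t$ is constant. With Lemma~\ref{lmain},
\[\Lambda(\Pr[G_t > t]) = \frac{E[X] - t}{\omega} \le \Lambda(q).\]
The first claim follows since $\Lambda$ is strictly increasing. If $X$ is not constant and $t = E[X]$, then $G_t$ has positive variance, so $\Pr[G_t > t] = \frac12$.
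\end{proof}

For a set function with marginal values at most $\Delta$, we have $X^* \le X + \Delta$. Under this condition, the extra element can be traded for a shift of the threshold.

\begin{corollary}\label{cmedian}
Let $\Delta > 0$ and $X^* \le X + \Delta$. Then $\Pr[X > t - \Delta] \ge \Pr[G_t > t]$ for all $t$, and
\[\Pr[X > E[X] - \Delta] \ge \tfrac12.\]
If $X$ is integer-valued and $\Delta = 1$, then $\Pr[X \ge \lfloor E[X] \rfloor] \ge \frac12$.
\end{corollary}

\begin{proof}
The event $X^* > t$ implies $X > t - \Delta$. The second claim is trivial for constant $X$ and otherwise is the case $t = E[X]$. An integer larger than $E[X]-1$ is at least $\lfloor E[X] \rfloor$.
\end{proof}

The last statement applies to the rank function of any matroid. The free matroid gives Theorem~\ref{tjs}. For a graphic matroid, it says the following. Keep the edges of a finite graph independently with arbitrary probabilities, and let $K$ be the number of connected components. Then $\Pr[K \le \lceil E[K] \rceil] \ge \frac12$.

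By reflection, Theorem~\ref{tmain} also covers counting variables, whose marginal values are increasing and typically far from bounded.

\begin{corollary}\label{cpoly}
Let $g$ be a polynomial with non-negative coefficients and let $Y_1, \dots, Y_n$ be independent and non-negative. Assume that $g(Y)$ is integrable and not almost surely constant. Then with probability at least $\frac12$, there is an $i$ such that replacing $Y_i$ by $0$ makes the value of $g$ smaller than $E[g(Y)]$.
\end{corollary}

\begin{proof}
The function $f(x) = -g(-x)$ is monotone and submodular on $(-\infty,0]^n$. Apply Theorem~\ref{tmain} with $R = -Y$.
\end{proof}

For example, let $0 < p < 1$ and let $H$ be any graph with at least one edge and at most $n$ vertices. With probability at least $\frac12$, deleting at most one edge from $G(n,p)$ leaves fewer copies of $H$ than the expected number. No relation between $H$, $n$, and $p$ is needed beyond this.

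\subsection*{Exceeding the Expectation Without the Extra Element}

We now return to the event studied in~\cite{Doe18}. Write
\[D := E[|X - E[X]|] \quad\text{and}\quad \sigma := \sqrt{\pi/2}\,D.\]
The next result shows that $X$ itself exceeds its expectation, even by a fixed multiple of~$\Delta$, with probability at least $\frac12 - o(1)$ when $D/\Delta$ tends to infinity.

\begin{theorem}\label{texceed}
Let $\Delta > 0$ and $X^* \le X + \Delta$.
\begin{enumerate}
\item For all $0 \le a < D/2$, we have $\Pr[X > E[X] + a] \ge \frac12 - \frac{a + \Delta}{\pi(D - 2a)}$.
\item If $D \ge \Delta$, then $\Pr[X > E[X]] > \frac14$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $E[X] = 0$, so that $E[X_+] = D/2$. Let $q = \Pr[X > a]$, which is positive because $a < D/2$. Both claims are clear if $q \ge \frac12$ (take $a=0$ for~(b)), so let $q = \Phi(-w)$ with $w > 0$. Since $q \ge \Pr[X^* > a + \Delta]$ and $\Lambda(q) = -w/\psi(-w)$, Lemma~\ref{lmain} gives
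\[E[(X - a - \Delta)_+] \le (a+\Delta)\frac{\psi(-w)}{w} = (a+\Delta)\Big(\frac{\varphi(w)}{w} - q\Big).\]
Taking expectations in $X_+ \le a + \Delta\,\mathbf 1_{X > a} + (X - a - \Delta)_+$, we obtain
\begin{equation}
\frac D2 - a \le (a+\Delta)\,\frac{\varphi(w)}{w}. \label{eqw}
\end{equation}
Hence $w \le 2\varphi(0)(a+\Delta)/(D-2a)$. Now~(a) follows from $q \ge \frac12 - \varphi(0)w$ and $\varphi(0)^2 = \frac{1}{2\pi}$.

For $a = 0$ and $D \ge \Delta$, inequality~\eqref{eqw} gives $\varphi(w) \ge w/2$. Since $\varphi(0.65) < 0.324$, this forces $w < 0.65$, and thus $q > \Phi(-0.65) > 0.257$.
\end{proof}

For $X \sim \Bin(n,\frac kn)$ with $k \in [1..n-1]$, de Moivre's formula $D = 2k(1-\frac kn)\Pr[X=k]$ and the Stirling estimate in~\cite{Doe18} give $\pi D = \rho\sqrt{2\pi k(n-k)/n}$. Here $0.88 < \rho < 1$, and $\rho \to 1$ when $k$ and $n-k$ tend to infinity. So for $a = 0$, part~(a) is the bound of Theorem~\ref{tdoerr} with the error term divided by $\rho$.

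\subsection*{Exceeding the Expectation by a Large Amount}

Although Theorem~\ref{tmain} is a lower bound on a tail probability, it also limits the upper tail. The reason is that $\Pr[X>t]$ is the rate at which $E[(X-t)_+]$ decreases.

\begin{theorem}\label{ttail}
Let $\Delta > 0$ and $X^* \le X + \Delta$. Then for all $v \ge 2$,
\[\Pr[X \ge E[X] + \sigma v + \Delta v^2] \le \frac{1.8}{v}\,e^{-v^2/2}.\]
\end{theorem}

\begin{proof}
We may assume that $X$ is not constant, $E[X] = 0$, and $\Delta = 1$. We use the notation of Lemma~\ref{lmatch}, so $0 \in I$ and $\sigma_0 = \sigma$. For $t \in I$ with $t \ge 0$, let $u_t := t/\sigma_t$. Then $\Pr[G_t > t] = \Phi(-u_t)$, and for $t > 0$,
\begin{equation}
\frac{\psi(-u_t)}{u_t} = \frac{E[(X-t)_+]}{t}. \label{equ}
\end{equation}
The right-hand side is decreasing in $t$, and $\psi(-u)/u$ is strictly decreasing in $u>0$. Hence $u_t$ is increasing in $t$.

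Let $t \ge 0$ with $t + 1 \in I$. By Corollary~\ref{cmedian}, $\Pr[X > t] \ge \Phi(-u_{t+1})$. With~\eqref{eqderiv}, for almost all such $t$,
\[\varphi(u_t)\,\frac{d\sigma_t}{dt} \le \Phi(-u_t) - \Phi(-u_{t+1}) \le \varphi(u_t)\,(u_{t+1} - u_t).\]
We divide by $\varphi(u_t)$ and integrate. This gives
\[\sigma_t \le \sigma + \int_t^{t+1} u_x\,dx - \int_0^1 u_x\,dx \le \sigma + u_{t+1},\]
and therefore
\begin{equation}
t = \sigma_t u_t \le \sigma u_{t+1} + u_{t+1}^2. \label{eqgrowth}
\end{equation}

Write $v = w + \frac1w$ with $w \ge 1$, and let $\tau = \sigma w + w^2 + 1$. If $\tau \in I$, then~\eqref{eqgrowth} with $t = \tau - 1$ shows $u_\tau \ge w$, and~\eqref{equ} gives
\[E[(X-\tau)_+] \le \tau\,\psi(-w)/w.\]
If $\tau \notin I$, this estimate holds because its left-hand side is zero. Since $\sigma v + v^2 = \tau + \tau/w^2$, Markov's inequality and Lemma~\ref{lprofile}~(c) yield
\[\Pr[X \ge \sigma v + v^2] \le \frac{w^2}{\tau}\,E[(X-\tau)_+] \le w\psi(-w) \le \frac{\varphi(w)}{v}.\]
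Finally, $w^2 = v^2 - 2 - w^{-2} \ge v^2 - 3$ and $e^{3/2}/\sqrt{2\pi} < 1.8$.
\end{proof}

Note that $\sigma$ is at most $1.26$ times the standard deviation of $X$. Unlike Theorem~\ref{tcvz}, this bound therefore turns any estimate of the variance into a tail estimate on the same scale, up to the term $\Delta v^2$.

\subsection*{Gaussian Inputs}

When each input is a sum of many small steps, the extra element becomes negligible. In the limit, the upper tail of $X$ is lighter and the lower tail is heavier, in the sense of expected excess, than those of the normal distribution with the same mean absolute deviation.

\begin{theorem}\label{tgauss}
Let $f : \R^d \to \R$ be continuous with $|f(x)| \le Ce^{C\|x\|}$ for some $C$. Assume that for each coordinate vector $e_i$ and each $c > 0$, the function $x \mapsto f(x + ce_i) - f(x)$ is non-negative and decreasing in all $d$ coordinates. Let $X = f(N_1, \dots, N_d)$ with independent standard normal $N_i$. Let $\mu = E[X]$ and $\sigma = \sqrt{\pi/2}\,E[|X-\mu|]$. Then $\Pr[X \ge \mu] \ge \frac12$, and for all $a \ge 0$,
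\[E[(X - \mu - a)_+] \le E[(\sigma N - a)_+] \le E[(\mu - X - a)_+].\]
\end{theorem}

\begin{proof}
We may assume that $X$ is not constant. Let $S_k \in \R^d$ have independent coordinates, each being $k^{-1/2}$ times a sum of $k$ independent uniform signs. Then $X_k := f(S_k)$ is a monotone submodular function of the $dk$ signs, and
\[X_k^* \le X_k' := f\big(S_k + 2k^{-1/2}(1, \dots, 1)\big).\]
By the central limit theorem, $X_k$ and $X_k'$ converge in distribution to $X$. All exponential moments of $S_k$ are bounded uniformly in $k$, so the $X_k$ are uniformly integrable. Hence $E[X_k] \to \mu$ and $E[|X_k - t|] \to E[|X-t|]$, and the mean and variance of the normal variable matched to $X_k$ at $t$ converge to those of $G_t$. For $t \in I$, Theorem~\ref{tmain} and the portmanteau theorem now give
\[\Pr[X \ge t] \ge \limsup_{k \to \infty} \Pr[X_k' \ge t] \ge \Pr[G_t > t].\]
The case $t = \mu$ is the first claim.

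We have $\Pr[X \ge t] = \Pr[X > t]$ for almost all $t$, so~\eqref{eqderiv} shows that $\sigma_t$ is decreasing on $I$. As $\sigma_t$ is continuous, positive on $I$, and zero elsewhere, $I$ is unbounded below and $\sigma_t$ is decreasing on all of $\R$. Thus $\sigma_{\mu+a} \le \sigma \le \sigma_{\mu-a}$. The second claim follows, since
\[E[(X-\mu-a)_+] = E[(\sigma_{\mu+a}N - a)_+] \quad\text{and}\quad E[(\mu-X-a)_+] = E[(\sigma_{\mu-a}N - a)_+]. \qedhere\]
\end{proof}

For smooth $f$, the assumption on the increments says that all first partial derivatives are non-negative and all second ones are non-positive. It does not imply concavity. For instance, $f(x,y) = -(-x)_+(-y)_+$ is covered by Theorem~\ref{tgauss}, although even its level set $\{f \ge -1\}$ is not convex.

\subsection*{Tightness}

\emph{The constants.} Let $X \sim \Bin(n,\frac12)$ and $n \to \infty$. By the central limit theorem, the two sides of~\eqref{eqmain} have the same limit for each threshold $t = \frac n2 + c\sqrt n$. In particular, the constant $\frac12$ in~\eqref{eqhalf} cannot be increased, even if any fixed number of elements may be added. The probability in Theorem~\ref{ttail} tends to $\Phi(-v)$, so by Lemma~\ref{lprofile}~(c) that bound is tight up to a factor of $6$.

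\emph{The shift.} In the first statement of Corollary~\ref{cmedian}, $\Delta$ cannot be replaced by $\theta\Delta$ for any $0 < \theta < 1$. Indeed, for $X \sim \Bin(1,p)$, $\Delta = 1$, and $t = \theta$, this would give $p \ge \Pr[G_t>t]$ and hence $p\Lambda(p) \ge \frac{p-\theta}{1-\theta}$ by~\eqref{eqnormal}. However, for $p = \Phi(-w)$, Lemma~\ref{lprofile}~(c) shows $p\Lambda(p) \le -w^2$, which tends to $-\infty$. For the statement about the median alone, we have not determined the best shift. It is at most $\Delta$, and it is at least $\ln(2)\Delta$, the optimal value for binomial distributions~\cite{Ham95}.

\emph{The direction.} The median can be far above the expectation. For even $n$, $p_i = \frac12$, and $f(S) = \min\{|S|, \frac n2\}$, the median is $\frac n2$, while the expectation is smaller by an amount of order $\sqrt n$.

\emph{The assumptions.} Let again all $p_i = \frac12$. The function $f(S) = \max\{|S|, \frac n2 + c\sqrt n\}$ is monotone with marginal values at most $1$, but it is not submodular. Its expectation exceeds $\frac n2 + c\sqrt n$ by an amount of order $\sqrt n$. Hence $\Pr[X^* > E[X]] \le \Phi(-2c) + o(1)$, which is arbitrarily small for large $c$.

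Monotonicity is needed for~\eqref{eqhalf} as well. Let $U$ and $V$ be independent, each being $k^{-1/2}$ times a sum of $k$ independent uniform signs. Then $X = (c+U)(c-V)$ is a submodular function of the signs with $E[X] = c^2$. For $k \to \infty$, the largest effect of changing one sign tends to zero in probability. So $\Pr[X^* > E[X]]$ tends to the standard Gaussian measure of $\{(x,y) \mid (c+x)(c+y) > c^2\}$. For $c>0$, outside the quadrant $x,y < -c$, which has measure $\Phi(-c)^2$, this set lies in the half-plane $x + y > 0$. It misses the part $0 < x+y \le -xy/c$ of that half-plane, which has measure of order $1/c$. For large $c$, the limit is therefore less than $\frac12$.

\end{document}
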